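\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\crit}{crit}

\begin{document}

\title[A short convergence proof for unbounded damping]
{A short convergence proof for a second order dynamical system with unbounded damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\'aszl\'o proved that the bounded trajectories of a second order gradient system with unbounded damping have finite length and converge to critical points, when a regularization of the nonconvex objective is a Kurdyka--\L{}ojasiewicz function. We give a short, self-contained proof of the full theorem. It uses the ordinary mechanical energy, with no deformation and no small parameter. The key observation is that friction and the Lipschitz continuity of the gradient bound the integral of the rescaled acceleration in terms of the length of the trajectory. The resulting estimate also gives the known convergence rates.
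\end{abstract}

\maketitle

\section{Introduction}

Let $g:\R^n\to\R$ be differentiable, with an $L_g$-Lipschitz gradient. Given $\lambda,\gamma,t_0>0$ and $u_0,v_0\in\R^n$, we study the Cauchy problem
\begin{equation}\label{DS}\tag{DS}
\frac{\lambda}{t^2}\ddot x(t)+\frac{\gamma}{t}\dot x(t)+\nabla g(x(t))=0,
\qquad x(t_0)=u_0,\quad \dot x(t_0)=v_0.
\end{equation}
It was proposed by L\'aszl\'o \cite{L} as a continuous method for the possibly nonconvex problem
\begin{equation}\tag{P}
\inf_{x\in\R^n}g(x).
\end{equation}
His main result \cite[Theorem 4.4]{L} assumes that $g$ is bounded below and that
\begin{equation}\label{H}
H(u,v)=g(u)+\tfrac12\|u-v\|^2,\qquad u,v\in\R^n,
\end{equation}
is a Kurdyka--\L{}ojasiewicz (KL) function. It asserts that, for every bounded trajectory, $\dot x$ and $\ddot x/t$ are integrable and $x(t)$ tends to a critical point of $g$. Our purpose is to prove this theorem more simply.

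The difficulty is already present for the heavy ball equation $\ddot x+\gamma\dot x+\nabla g(x)=0$. The dissipation of the mechanical energy involves only the velocity, whereas the gradient in the KL inequality also involves the acceleration. The established remedy is to deform the energy until its dissipation controls both. For $g$ of class $C^2$, Haraux and Jendoubi \cite{HJ} and B\'egout, Bolte and Jendoubi \cite{BBJ} do so with a small multiple of $\langle\nabla g(x),\dot x\rangle$. For Lipschitz gradients, Bo\c t, Csetnek and L\'aszl\'o \cite{BCL,BCL1} evaluate the objective at a shifted point. The proof in \cite{L} is of the second kind and rests on the function
\[
g\Big(x+\frac bt\dot x\Big)+\frac12\Big(\frac{b\gamma+\lambda}{t^2}-\frac{b\lambda}{t^4}\Big)\|\dot x\|^2,
\]
with $b>0$ small in terms of $\lambda,\gamma,L_g$. Before the KL inequality is used, that proof establishes the eventual decrease of this function, two weighted $L^2$ bounds, the decay of $\dot x/t$ and $\ddot x/t^2$, and the criticality of all limit points. Karapetyants and L\'aszl\'o \cite{KL} have recently carried the same scheme over to general time-dependent coefficients.

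We leave the energy undeformed and need none of those preparatory results. Differentiating \eqref{DS} and keeping the sign of the friction term gives, with a constant $M$,
\begin{equation}\label{key}
\|\dot x\|+\frac1t\|\ddot x\|+\frac{d}{dt}\Big\|\frac{\lambda}{\gamma t^2}\ddot x\Big\|\le M\|\dot x\|.
\end{equation}
So, up to the derivative of a nonnegative function, the velocity already controls the acceleration. The theorem follows by combining \eqref{key} with the KL inequality for the mechanical energy and integrating once.

The ingredients have precedents. Attouch, Goudou and Redont \cite{AGR} treated the heavy ball acceleration as the solution of a first order equation in order to show that it tends to zero. The equation is also differentiated in \cite[Lemma 3.3]{L}, where the sign of the friction term is discarded. Absorbing an error term by the arithmetic--geometric mean inequality is standard for discrete algorithms; see Attouch and Bolte \cite{AB} and, for an inertial method, Ochs, Chen, Brox and Pock \cite[Lemma 3.5]{OCBP}. Our contribution is to use \eqref{key} in place of a deformed energy, which we have not seen done elsewhere.

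Section 2 recalls the KL property and Section 3 the notion of solution. The theorem is proved in Section 4. In Section 5 we recover the rates of \cite{L} from the same estimate.

\section{Preliminaries}

All norms are Euclidean, and $\crit(f)$ is the set of zeros of $\nabla f$. For $0<\eta\le+\infty$, let $\Theta_\eta$ consist of the continuous concave functions $\varphi:[0,\eta)\to[0,+\infty)$ that vanish at $0$ and have a continuous positive derivative on $(0,\eta)$. The next notion originates in \cite{Lo,Ku}; we use it in the same form as \cite{L}.

\begin{definition}\label{def}
A differentiable $f:\R^m\to\R$ is a \emph{KL function} if every $\bar z\in\R^m$ admits an open neighborhood $U$, a number $\eta>0$ and a function $\varphi\in\Theta_\eta$ such that
\[
\varphi'(f(z)-f(\bar z))\,\|\nabla f(z)\|\ge1
\quad\text{if } z\in U \text{ and } 0<f(z)-f(\bar z)<\eta.
\]
We say that $f$ has \emph{\L{}ojasiewicz exponent} $\theta\in(0,1)$ at $\bar z\in\crit(f)$ if $|f(z)-f(\bar z)|^\theta\le K\|\nabla f(z)\|$ for some $K>0$ and all $z$ near $\bar z$.
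\end{definition}

Along a bounded curve a single $\varphi$ suffices. This is the covering argument of Bolte, Sabach and Teboulle \cite[Lemma 6]{BST}, which we include for completeness.

\begin{lemma}\label{cover}
Let $f$ be a KL function and $z:[t_0,+\infty)\to\R^m$ a bounded curve. Suppose that $f(z(t))$ tends to $f_*\in\R$ and is always larger than $f_*$. Then there are $\eta>0$ and $\varphi\in\Theta_\eta$ such that, for all large $t$,
\begin{equation}\label{KLcurve}
\varphi'(f(z(t))-f_*)\,\|\nabla f(z(t))\|\ge1.
\end{equation}
\end{lemma}

\begin{proof}
The limit points of $z(t)$ as $t\to+\infty$ form a nonempty compact set on which $f=f_*$. Cover it by finitely many of the neighborhoods $U_i$ that Definition \ref{def} assigns to its points, with data $\eta_i,\varphi_i$. The curve eventually stays in $\bigcup_iU_i$, since otherwise it would have a limit point outside this open set. Take $\eta=\min_i\eta_i$ and $\varphi=\sum_i\varphi_i$.
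\end{proof}

\section{Existence and uniqueness}

In the variables $(u,v)=(x,\dot x)$, the system \eqref{DS} is driven by the continuous field $\big(v,-\frac{\gamma t}{\lambda}v-\frac{t^2}{\lambda}\nabla g(u)\big)$. This field is globally Lipschitz in $(u,v)$, uniformly on bounded time intervals. By the Cauchy--Lipschitz theorem, \eqref{DS} has exactly one $C^2$ solution on $[t_0,+\infty)$, and the equation shows that $\ddot x$ is locally Lipschitz.

A \emph{strong global solution} in the sense of \cite{L} has $x,\dot x,\ddot x$ locally absolutely continuous and satisfies the equation almost everywhere, hence everywhere. It is therefore the same thing as the $C^2$ solution, which we denote by $x$ from now on.

\section{Convergence of trajectories}

Omitting the argument $t$, we put
\[
z=\Big(x,\;x+\frac{\sqrt\lambda}{t}\dot x\Big),\qquad
w=\frac{\lambda}{\gamma t^2}\ddot x,\qquad
\rho=\|\dot x\|+\frac1t\|\ddot x\|.
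\]
The goal is to show that $\rho$ is integrable. The mechanical energy is
\[
E=H(z)=g(x)+\frac{\lambda}{2t^2}\|\dot x\|^2.
\]

\begin{lemma}\label{est}
Let $c=\lambda+\gamma+\sqrt{2\lambda}$ and $M=1+t_0^{-2}+L_g/\gamma$. On $[t_0,+\infty)$ we have
\begin{itemize}
\item[(i)] $\dot E\le-\frac\gamma t\|\dot x\|^2$;
\item[(ii)] $\|\nabla H(z)\|\le\|\nabla g(x)\|+\frac{\sqrt{2\lambda}}{t}\|\dot x\|\le\frac ct\rho$;
\item[(iii)] $\rho+\frac{d}{dt}\|w\|\le M\|\dot x\|$ almost everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{DS}, $\dot E=-\big(\frac\gamma t+\frac{\lambda}{t^3}\big)\|\dot x\|^2$, which gives (i). For (ii), use $\nabla H(u,v)=(\nabla g(u),0)+(u-v,v-u)$ and then $\nabla g(x)=-\frac{\lambda}{t^2}\ddot x-\frac\gamma t\dot x$.

For (iii), write \eqref{DS} as $w=-\frac1t\dot x-\frac1\gamma\nabla g(x)$. The functions $w$, $\|w\|$ and $\nabla g(x)$ are locally Lipschitz in $t$, so all three are differentiable at almost every time. At such a time $\|\frac d{dt}\nabla g(x)\|\le L_g\|\dot x\|$, and hence
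\[
\Big\|\dot w+\frac1t\ddot x\Big\|
=\Big\|\frac1{t^2}\dot x-\frac1\gamma\frac d{dt}\nabla g(x)\Big\|\le(M-1)\|\dot x\|.
\]
If $w\ne0$, then $w$ and $\ddot x$ point in the same direction, so
\[
\frac d{dt}\|w\|=\Big\langle\frac{w}{\|w\|},\dot w\Big\rangle\le-\frac1t\|\ddot x\|+(M-1)\|\dot x\|,
\]
which is (iii). If $w=0$, then $\ddot x=0$, and $\frac d{dt}\|w\|=0$ because $\|w\|$ is at a minimum. In that case (iii) holds since $M\ge1$.
\end{proof}

We can now prove the main theorem of \cite{L}.

\begin{theorem}[{\cite[Theorem 4.4]{L}}]\label{main}
Let $g$ be bounded below and let the function $H$ in \eqref{H} be a KL function. If the solution $x$ of \eqref{DS} is bounded, then
\begin{itemize}
\item[(a)] $\dot x\in L^1([t_0,+\infty),\R^n)$;
\item[(b)] $\frac1t\ddot x\in L^1([t_0,+\infty),\R^n)$;
\item[(c)] $x(t)$ converges, as $t\to+\infty$, to a point $\bar x\in\crit(g)$.
\end{itemize}
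\end{theorem}

\begin{proof}
We use (i)--(iii) of Lemma \ref{est}. By (i), $E$ is nonincreasing, and it has a finite limit $E_*$ because $E\ge\inf g$. Moreover $\frac{\lambda}{2t^2}\|\dot x\|^2\le E(t_0)-\inf g$, so $z$ is bounded.

If $E$ reaches $E_*$, then by (i) $x$ is constant from that time on, and (a) and (b) are clear. Otherwise apply Lemma \ref{cover} to $H$ and $z$. For large $t$, say $t\ge t_1$, the function $\Phi=\varphi(E-E_*)$ is $C^1$, nonnegative and nonincreasing, and \eqref{KLcurve} and (ii) give $1\le\frac ct\rho\,\varphi'(E-E_*)$. Multiplying this by the inequality $\|\dot x\|^2\le-\frac t\gamma\dot E$ from (i), we get
\[
\|\dot x\|^2\le-\frac c\gamma\,\rho\,\dot\Phi.
\]
Set $C=cM^2/\gamma$. By (iii) and the arithmetic--geometric mean inequality,
\[
\rho+\frac d{dt}\|w\|\le M\|\dot x\|\le\sqrt{\rho\cdot(-C\dot\Phi)}\le\frac12\rho-\frac C2\dot\Phi
\]
for almost every $t\ge t_1$. That is, $\rho\le-\frac d{dt}(2\|w\|+C\Phi)$. The function in parentheses is nonnegative and locally Lipschitz, so integration yields
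\begin{equation}\label{tail}
\int_t^{+\infty}\rho(s)\,ds\le2\|w(t)\|+C\varphi(E(t)-E_*),\qquad t\ge t_1.
\end{equation}
This proves (a) and (b).

In both cases, (a) shows that $x(t)$ has a limit $\bar x$. By (ii), the function $t\|\nabla g(x(t))\|\le c\rho(t)$ is integrable, which forces $\nabla g(\bar x)=0$.
\end{proof}

\begin{remark}
The argument also applies to the equation $\ddot x+\alpha(t)\dot x+\beta(t)\nabla g(x)=0$ studied in \cite{KL}. Suppose that $\alpha,\beta$ are positive and $C^1$, that $\dot\beta\ge0$ and $\beta\le\kappa\alpha^2$ for a constant $\kappa$, and that $\mu=\alpha/\beta$ has a bounded derivative. Take $z=(x,x+\dot x/\sqrt\beta)$, $E=H(z)$, $w=\ddot x/\beta$ and $\rho=\|\dot x\|+\mu\|\ddot x\|$. Then $w=-\mu\dot x-\nabla g(x)$, and the computations of Lemma \ref{est} give
\begin{gather*}
\dot E\le-\mu\|\dot x\|^2,\qquad
\rho+\tfrac d{dt}\|w\|\le(1+\sup|\dot\mu|+L_g)\|\dot x\|,\\
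\|\nabla H(z)\|\le\|\nabla g(x)\|+\sqrt{2/\beta}\,\|\dot x\|\le(1+\kappa+\sqrt{2\kappa})\,\mu\rho.
\end{gather*}
In the proof of Theorem \ref{main}, the factor $\mu$ now cancels as $1/t$ did. Thus, under the same hypotheses on $g$ and $H$, $\rho$ is integrable along every bounded trajectory. The limit is critical, because $\|\nabla g(x)\|/\mu$ is integrable and $\mu(t)=\mathcal O(t)$.
\end{remark}

\section{Convergence rates}

The estimate \eqref{tail} also gives the rates of \cite[Theorem 5.1]{L}, through the differential inequality used there. That theorem includes finite-time convergence for $\theta<\frac12$, a case which cannot occur for $H$.

\begin{theorem}
Let $g$ be bounded below, let $x(t)\to\bar x\in\crit(g)$, and let $H$ have \L{}ojasiewicz exponent $\theta$ at $(\bar x,\bar x)$. Then $\theta\ge\frac12$, and there are $a_1,a_2,a_3,a_4>0$ such that, for all large $t$,
\[
\|x(t)-\bar x\|\le
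\begin{cases}
a_1e^{-a_2t^2}&\text{if }\theta=\frac12,\\[2pt]
(a_3t^2+a_4)^{-\frac{1-\theta}{2\theta-1}}&\text{if }\frac12<\theta<1.
\end{cases}
\]
\end{theorem}

\begin{proof}
At the point $(\bar x,\bar x+h)$ the \L{}ojasiewicz inequality reads $(\|h\|^2/2)^\theta\le\sqrt2K\|h\|$. Letting $h\to0$ gives $\theta\ge\frac12$.

Both $E$ and $g(x)$ converge, so $\|\dot x\|/t$ has a limit. The limit is $0$, since $t(\|\dot x\|/t)^2$ is integrable by Lemma \ref{est}(i). Hence $z\to(\bar x,\bar x)$ and $E\to E_*=H(\bar x,\bar x)$. By \eqref{DS}, also $\rho/t\to0$.

We may assume that $x$ is not eventually constant. Then $E>E_*$, and $\sigma(t)=\int_t^{+\infty}\rho(s)\,ds$ is positive and dominates $\|x(t)-\bar x\|$. For large $t$, inequality \eqref{KLcurve} holds for $H$ with $\varphi(s)=Ks^{1-\theta}/(1-\theta)$. This was the only use of the KL property in deriving \eqref{tail}, so \eqref{tail} is valid here. We have $\|w\|\le\frac\lambda\gamma\cdot\frac\rho t$ and, by Lemma \ref{est}(ii), $(E-E_*)^\theta\le Kc\rho/t$ for large $t$. Therefore, eventually,
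\[
\sigma\le\frac{2\lambda}{\gamma}\cdot\frac\rho t+\frac{CK}{1-\theta}\Big(\frac{Kc\rho}{t}\Big)^{\frac{1-\theta}{\theta}}
\le C'\Big(\frac\rho t\Big)^{\frac{1-\theta}{\theta}}
\]
with a constant $C'$, because $\rho/t\to0$ and $\frac{1-\theta}\theta\le1$. As $\dot\sigma=-\rho$, there is $\delta>0$ such that
\[
\dot\sigma\le-\delta\,t\,\sigma^{\frac{\theta}{1-\theta}}\qquad\text{for all large }t.
\]
If $\theta=\frac12$, then $e^{\delta t^2/2}\sigma$ is eventually nonincreasing, which gives the first bound. If $\theta>\frac12$, put $k=\frac{2\theta-1}{1-\theta}$. Then $\frac d{dt}\sigma^{-k}\ge k\delta t$, so $\sigma^{-k}\ge\frac{k\delta}4t^2+1$ for large $t$, which gives the second.
\end{proof}

\end{document}
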